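# How Many Observations Does the Mixed Neural Network Kernel Need? Minimax Rates and Input Design in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide shallow Bayesian neural network with tanh and LeakyReLU units induces a Gaussian process with a mixed kernel. Its parameters are identifiable, but they are expected to be hard to separate when the input dimension $d$ is large. We determine how hard. For independent inputs from any symmetric design on $[-1/2,1/2]^d$ with norms of order $\sqrt d$, we find the minimax risk of estimating the mixing weight, up to constants, at every sample size $n$. The design enters only through two measures of the dispersion of the input norms. For uniform inputs the risk is of order $\min\{1,\,d^2/\sqrt n+d^{-1/2}\}$, so consistent estimation is possible exactly when $n\gg d^4$. If the inputs lie on one, two, or at least three radial shells, the threshold becomes $d^{9/2}$, $d^{7/2}$, or $d^3$. The LeakyReLU slope needs only $n\gg\sqrt d$. Explicit quadratic statistics attain all these rates.

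## 1 Introduction

The infinite-width limit replaces the many weights of a Bayesian neural network (BNN) by a Gaussian process (GP) with a few interpretable parameters. Such an interpretation is useful only if the data can determine those parameters.

Araújo and Gonçalves (2026) introduced a kernel of this kind that mixes a smooth (tanh) component and an angular (LeakyReLU) component with a weight $w$. They established its identifiability. They also warned that norms and angles concentrate in high dimension, which may make the components hard to separate, and they examined stratified designs by simulation. This leaves a quantitative question: *how large must the sample be, as a function of the dimension and the design, before the mixture can be estimated?*

This paper answers that question. First, we obtain matching upper and lower bounds on the minimax risk for $w$, uniformly over a broad class of designs. Second, we show that uniform inputs require $n\gg d^4$, and that the best radial stratification in the class saves exactly a factor of $d$. Third, we show that the slope $\alpha$ can be estimated from far fewer observations than there are input coordinates. Finally, we construct estimators that attain the rates.

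Section 1.1 reviews earlier work, and Section 2 describes the model and the designs. Section 3 states the results, Section 4 presents the estimators, and Section 5 concludes. Complete proofs are in Appendix A.

### 1.1 Background and Related Work

The GP limit of shallow networks is due to Neal (1996). Williams (1997) and Cho and Saul (2009) computed the arcsine and arc-cosine kernels. The mixture, and the observation that radial dispersion matters for its estimation, are due to Araújo and Gonçalves (2026), who give no rates or sample-size thresholds.

Estimation of covariance parameters from one realization has mostly been studied for stationary kernels in fixed dimension (Stein, 1999; Zhang, 2004). Qaqish, Banerjee and Li (2026) recently obtained minimax rates for the radial basis function kernel in that setting, with constants that depend on the dimension.

In growing dimension, the closest results concern the explained variance of a *linear* model, where the rate $\sqrt d/n$ appears (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Our rate for $\alpha$ is the counterpart of those results. Estimating $w$ requires going two orders further in an expansion of the kernel in $1/d$, while eliminating six nuisance parameters. To our knowledge, no minimax rate in growing dimension was available for the parameters of such a kernel.

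We borrow several ideas. El Karoui (2010) and Ghorbani et al. (2021) showed that the high-degree part of an inner-product kernel matrix acts like a multiple of the identity. Estimating quadratic functionals by U-statistics is classical (Hoeffding, 1948; Laurent, 1996). We also use Le Cam's two-point method (Tsybakov, 2009) and elementary facts about Chebyshev systems (Karlin and Studden, 1966).

## 2 The mixed kernel in high dimension

### 2.1 Model: GP regression with the mixed kernel

We observe $(x_i,y_i)$, $i=1,\dots,n$, where

$$y_i=f(x_i)+\varepsilon_i,\qquad x_i\overset{\rm iid}{\sim}\mu,\qquad \varepsilon_i\overset{\rm iid}{\sim}\mathcal N(0,\sigma_\epsilon^2),\qquad f\sim\mathcal{GP}(0,K).$$

The inputs, the noise and $f$ are independent, and the design $\mu$ is known. The kernel is that of Araújo and Gonçalves:

$$K(x,x')=\sigma_b^2+\sigma_v^2\Big\{w\,\mathbb E[h_{\rm s}(Z)h_{\rm s}(Z')]+(1-w)\,\mathbb E[h_{\rm a}(Z)h_{\rm a}(Z')]\Big\}.$$

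Here $h_{\rm s}(Z)=\operatorname{erf}(\sqrt\pi Z/2)$ is their surrogate for tanh, and $h_{\rm a}(Z)=\max(Z,\alpha Z)$. The pre-activations are centered Gaussian with covariance function $\sigma_a^2+\sigma_u^2x^\top x'$. As in their paper, $\sigma_u^2$ is not rescaled with the dimension.

The unknown parameter $\theta=(\sigma_a^2,\sigma_u^2,\sigma_b^2,\sigma_v^2,\sigma_\epsilon^2,w,\alpha)$ lies in a fixed compact set $\Theta\subset(0,\infty)^5\times(0,1)^2$ with nonempty interior. The minimax risk of a coordinate $\vartheta$ of $\theta$ is

$$\mathcal R(\vartheta)=\inf_{\hat\vartheta}\sup_{\theta\in\Theta}\big(\mathbb E_\theta(\hat\vartheta-\vartheta)^2\big)^{1/2}.$$

### 2.2 Regularity condition on the design

Write $q=x^\top x$, $r=\sqrt q$, $u=x/r$ and $\tau=q/d$. A prime always denotes evaluation at $x'$, and $t=u^\top u'$. Derivatives are written $\psi^{(k)}$. We put $\langle g\rangle=\int g\,d\mu$, $\|g\|=\langle g^2\rangle^{1/2}$ and $\bar q=\langle q\rangle$.

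Fix $c_0>0$. A law $\mu$ on $[-1/2,1/2]^d$ is **admissible** if it is invariant under permutations and sign changes of the coordinates, and $\tau\ge c_0$ almost surely. Its radial dispersions are

$$\delta_1=\min_{a}\|\tau-a\|,\qquad \delta_2=\min_{a,b}\|\tau^2-a-b\tau\|.$$

Thus $\delta_1=0$ when the norm is constant, and $\delta_2=0$ when it takes at most two values.

Throughout, $n\ge2$ and $d\ge d_0$. The number $d_0$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Theta$ and $c_0$.

### 2.3 Reparameterization and interpretation

Set $V=\sigma_v^2(1-w)\sigma_u^2$ and

$$\beta=\frac{\sigma_a^2}{\sigma_u^2},\quad \gamma=\frac{2}{\pi\sigma_u^2},\quad L=\frac{V(1+\alpha)^2}{4},\quad A=\frac{V(1-\alpha)^2}{2\pi},\quad B=\frac{2\sigma_v^2w}{\pi}.$$

Let $z=x^\top x'+\beta$, $s=(q+\beta)^{1/2}$, $p=(q+\beta+\gamma)^{-1/2}$ and $\rho=z/(ss')$. The closed form of the kernel becomes

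$$K=\sigma_b^2+Lz+A\,ss'\kappa(\rho)+B\,\phi(zpp'),\tag{1}$$

where $\phi(t)=\arcsin t$ and $\kappa(t)=\sqrt{1-t^2}+t\arcsin t$. The change of parameters has a smooth inverse, given by $V=(\sqrt L+\sqrt{\pi A/2})^2$ and

$$w=\frac{B}{B+\gamma V},\quad \sigma_v^2=\frac\pi2(B+\gamma V),\quad \sigma_u^2=\frac2{\pi\gamma},\quad \sigma_a^2=\frac{2\beta}{\pi\gamma},\quad \alpha=2\sqrt{L/V}-1.\tag{2}$$

The data reveal $B$, $\beta$ and $\gamma$ through the combinations

$$F=A\beta,\qquad C=A\beta+B,\qquad D=C\beta+B\gamma,\qquad \Gamma=B\sqrt{2\gamma}.$$

These have a simple explanation. Pre-activations are of order $\sqrt d$, so a tanh unit is nearly a sign function. A bias $a$ in a rectified unit also produces a sign function, since $|Z+a|\approx|Z|+a\operatorname{sign}Z$. At first order the smooth component therefore merges with the hidden bias in $C$. The parameter $\gamma$, which (2) requires, measures the width of the unsaturated region of the tanh. It appears only in small corrections: through $D$ off the diagonal of the kernel matrix, and through $\Gamma$ on it.

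## 3 Practical identifiability of the mixed kernel

### 3.1 General minimax theorem

Define

$$J_1=\frac{n^2}{d^9}+\frac{n\delta_1^2}{d^3},\qquad J_2=\frac{n^2}{d^7}+\frac{n\delta_2^2}{d^3},\qquad \Delta=d^{-1/2}+J_1^{-1/2}+J_2^{-1/2}.$$

**Theorem 3.1 (Minimax risk of the mixing weight).** *For every admissible design and every $n$,*

$$\mathcal R(w)\asymp\mathcal R(\sigma_v^2)\asymp\min\{1,\Delta\}.$$

*The risks of $\sigma_u^2$ and $\sigma_a^2$ are also $\lesssim\min\{1,\Delta\}$. For $n\le d^5$ they are $\gtrsim\min\{1,J_1^{-1/2}+J_2^{-1/2}\}$.*

**Proof sketch.** For $n\le d^5$, the high-degree terms of the angular component act as noise with variance of order $d$. For the lower bound we change $\gamma$ and conceal the change in two ways. Adjusting $B$ and the noise variance leaves Fisher information $O(1+J_1)$. Adjusting $A$ and the noise variance leaves $O(1+J_2)$. The term $d^{-1/2}$ arises because $L$ multiplies a kernel of rank at most $d+1$. For the upper bound we estimate $L,A,F,C$ and one of $D,\Gamma$ by the statistics of Section 4. The full proof is in Appendices A.4 and A.5.

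### 3.2 Uniform and stratified input designs

**Corollary 3.2 (Sample-size thresholds).** *Let $d\to\infty$ along admissible designs. For each of $w,\sigma_v^2,\sigma_u^2,\sigma_a^2$, the minimax risk tends to zero if and only if $n/n_*\to\infty$, where*

$$n_*=\frac{d^3}{\delta_1^2+d^{-3/2}}+\frac{d^3}{\delta_2^2+d^{-1/2}}.$$

*The same holds for the uniform law on the cube. The table lists four cases. A design with $m$ shells is an admissible design in which $\tau$ has a fixed law with $m$ support points, and constants may depend on that law.*

| Design | Order of $n_*$ | Order of $\mathcal R(w)$, truncated at 1 |
|---|---|---|
| One shell | $d^{9/2}$ | $d^{9/2}/n+d^{-1/2}$ |
| Uniform on the cube | $d^4$ | $d^2/\sqrt n+d^{-1/2}$ |
| Two shells | $d^{7/2}$ | $d^{7/2}/n+d^{-1/2}$ |
| Three or more shells | $d^3$ | $d^{3/2}/\sqrt n+d^{-1/2}$ |

The proof is in Appendix A.6. Since $n_*\gtrsim d^3$ always, three shells already give the best threshold in the class.

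The simulations of Araújo and Gonçalves use $n\le50{,}000$ and $d\in\{20,80\}$, for which $d^4$ is $1.6\times10^5$ and about $4\times10^7$. Our constants are not explicit, so this comparison is only indicative. Their fits start at the generating parameters and run for a fixed budget, so the stability they report does not conflict with the lower bound.

### 3.3 The LeakyReLU slope

**Proposition 3.3 (Minimax risk of the slope).** *For every admissible design, and for the uniform law on the cube,*

$$\mathcal R(\alpha)\asymp\min\{1,\ \sqrt d/n+d^{-1/2}\}.$$

**Proof idea.** The slope depends only on $L/A$, which can be recovered from the share of the variance explained by linear functions. Details are in Appendix A.6.

## 4 Estimation via quadratic statistics

For a kernel $H$, put

$$U[H]=\frac1{n(n-1)}\sum_{i\ne j}y_iy_jH(x_i,x_j).$$

We identify kernels with integral operators on $L^2(\mu)$, and call a function of $q$ *radial*.

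### 4.1 Statistics of a fixed degree

Fix $1\le k\le6$ and let $N=\binom dk$. For $S\subset\{1,\dots,d\}$ with $|S|=k$, define

$$u^S=\prod_{i\in S}u_i,\qquad e_k=\sum_{|S|=k}(u^S)^2,\qquad \chi_S=\sqrt N\,u^S/e_k.$$

For radial $g$ and $h$, let

$$U_k(g,h)=U\Big[gh'\sum_{|S|=k}\chi_S\chi_S'\Big],\qquad m_k(g,h)=\mathbb E\,U_k(g,h).$$

**Proposition 4.1 (Mean and variance).** *There are positive numbers $a_k,b_k\asymp1$, depending only on $k$ and $d$, with the following properties. Let $\|g\|,\|h\|\le1$. For odd $k$, we have $b_k/a_k=k+O(1/d)$ and*

$$m_k(g,h)=L\mathbf 1_{k=1}\langle rg\rangle\langle rh\rangle+Ca_k\langle g\rangle\langle h\rangle-\frac{Db_k}2\big(\langle g/q\rangle\langle h\rangle+\langle g\rangle\langle h/q\rangle\big)+O(d^{-2}).\tag{3}$$

*For even $k$, we have $b_k/a_k=k-1+O(1/d)$ and*

$$m_k(g,h)=Aa_k\langle rg\rangle\langle rh\rangle-\frac{Fb_k}2\big(\langle g/r\rangle\langle rh\rangle+\langle rg\rangle\langle h/r\rangle\big)+O(d^{-1}).\tag{4}$$

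*In both cases,*

$$\operatorname{Var}U_k(g,h)\lesssim d^{-k}\Big(m_k(g,g)+\frac{d^{k+1}}n\Big)\Big(m_k(h,h)+\frac{d^{k+1}}n\Big).\tag{5}$$

**Proof idea.** Averaging over the signs of the coordinates extracts the $k$th derivative of $K$ in $t$. The same symmetry makes the coefficients of $f$ for different sets $S$ independent. See Appendix A.2.

### 4.2 A residual variance statistic

The second statistic measures how the variance of $y$ changes with the norm after the low-degree part of $f$ is removed. Suppose $\delta_1>0$, and put $\xi=(q-\bar q)/(d\delta_1)$ and $\omega=1+|\xi|$. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto

$$\big\{\sqrt\omega\,(P_1+P_2/r):\ P_1,P_2\text{ polynomials of degree at most }2\big\}.$$

Let $G$ be multiplication by $\xi/\omega$, and define

$$H_0=G\Pi+\Pi G-\Pi G\Pi,\qquad W=\frac1n\sum_i\xi(x_i)y_i^2-U\big[\sqrt{\omega\omega'}\,H_0\big].$$

**Proposition 4.2 (Residual variance).** *Suppose $d^3\le n\le d^4$ and $\delta_1^2\ge1/(2d)$. There are numbers $\ell_1=O(d\delta_1)$ and $\ell_2=O(d^{-1/2})$, depending only on $\mu$, such that*

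$$\mathbb E\big(W-A\ell_1-C\ell_2+\Gamma\langle\xi/r\rangle\big)^2\lesssim d^2/n.$$

**Proof idea.** The arcsine has a square-root singularity at 1, which contributes $-\Gamma/r$ to $K(x,x)$. The projection removes the fluctuations of $f$ that would mask this term. See Appendix A.3.

## 5 Conclusion

We have determined the sample size at which the mixed kernel becomes identifiable in practice. The weight $w$ and the variances $\sigma_a^2,\sigma_u^2,\sigma_v^2$ share one threshold. It lies between $d^3$ and $d^{9/2}$ and depends only on the law of the input norm. The lower bounds apply to every procedure, including MAP estimation with or without a Nyström approximation.

The analysis has limitations. The constants are not explicit, and the estimators use knowledge of $\mu$. The exponents concern the parameterization of Araújo and Gonçalves; a prior with $\sigma_u^2$ of order $1/d$ keeps the tanh units unsaturated and poses a different problem. Dependent designs that reuse directions are not covered.

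Natural next steps are to treat those two settings and to decide whether the exact MAP estimator attains the rate of Theorem 3.1.

## Appendix A Technical details and proofs

### A.1 Preliminaries

**Angles.** Admissibility gives $q\asymp d$ and $|u_i|\lesssim d^{-1/2}$. Hence $k!\,e_k=1+O(1/d)$ and $|\chi_S|\lesssim1$.

Let $x,x'$ be independent draws from $\mu$, and condition on the absolute values of their coordinates. Then $t=\sum_i\eta_i\pi_i$, with independent uniform signs $\eta_i$ and $\pi_i=|u_iu_i'|\lesssim1/d$. Writing $\mathbb E_*$ and $\mathbb P_*$ for this conditional law, Hoeffding's inequality gives, for fixed $m$,

$$\mathbb E_*|t|^m\lesssim d^{-m/2},\qquad \mathbb P_*(|t|>1/2)\le2e^{-cd}.\tag{6}$$

Since $|zpp'|\le|\rho|\le|t|+O(1/d)$, the moment bound also holds for $\rho$ and $zpp'$.

**Series.** The Taylor coefficients $\kappa_m$ ($m$ even) and $\phi_m$ ($m$ odd) are positive and summable, and the others vanish. Expanding (1) therefore writes $K$ as a sum of positive semidefinite kernels. Denote the tails of the two series by $\kappa_{\ge m}$ and $\phi_{\ge m}$. They are $O(|t|^m)$ on $[-1,1]$, and $\kappa_{\ge4}(1)=(\pi-3)/2$.

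At $x=x'$ we have $\rho=1$ and $zpp'=1-\gamma p^2$. The identity $\arcsin(1-v^2)=\pi/2-2\arcsin(v/\sqrt2)$, valid for small $v\ge0$, gives

$$\phi_{\ge m}(1-\gamma p^2)=\Xi_m(\sqrt\gamma\,p),\qquad m=3,5,\tag{7}$$

where $\Xi_m$ is analytic near 0 and $\Xi_m^{(1)}(0)=-\sqrt2$.

**Lemma A.1 (Radial approximation).** *Fix distinct reals $\nu_0,\nu_1,\nu_2$. Let $\varphi_j=(\tau+v)^{\nu_j}$ with $v\in[0,1]$. For $j=1,2$, the $L^2(\mu)$ distance from $\varphi_j$ to the span of $\varphi_0,\dots,\varphi_{j-1}$ is $\asymp\delta_j$. It is attained with coefficients that are $O(1)$.*

*Proof.* If $\delta_1=0$, all the functions are constant and the claim is immediate. Otherwise take any $k\le3$ of the functions and nodes $\tau_1,\dots,\tau_k\in[c_0,1/4]$. The quotient

$$\det[\varphi_j(\tau_i)]\Big/\prod_{i<l}(\tau_l-\tau_i)$$

is a determinant of divided differences, so it extends continuously to coincident nodes. It never vanishes, because a nontrivial combination of $k$ distinct powers has at most $k-1$ positive zeros counted with multiplicity. By compactness its absolute value is $\asymp1$, uniformly in $v$.

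By Andréief's identity, the Gram determinant of these functions equals $\mathbb E\det[\varphi_j(\tau_i)]^2/k!$, where the nodes are independent copies of $\tau$. It is thus comparable to the Gram determinant of $1,\dots,\tau^{k-1}$, which is $1$, $\delta_1^2$ and $\delta_1^2\delta_2^2$ for $k=1,2,3$. Squared distances are ratios of consecutive Gram determinants, which proves the first claim.

By Cramer's rule and the same identity, each optimal coefficient has the form $\mathbb E[Q\tilde Q]/\mathbb E[Q^2]$, where $Q$ and $\tilde Q$ are two such determinants of equal order. Since $|\tilde Q|\lesssim|Q|$, it is bounded. ∎

Finally, suppose $\delta_1>0$. The functions $1/q$ and $1/r$ are monotone in $q$, with derivatives of order $d^{-2}$ and $d^{-3/2}$. The identity $\operatorname{Cov}(q,g)=\frac12\mathbb E[(q-q')(g-g')]$ gives

$$|\langle\xi/q\rangle|\asymp\delta_1/d,\qquad|\langle\xi/r\rangle|\asymp\delta_1/\sqrt d.\tag{8}$$

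### A.2 Proof of Proposition 4.1

**Step 1 (expansion of the kernel).** Fix $q,q'$ and regard $K$ as a function of $t$. The estimates in this step hold uniformly for complex $|t|\le3/4$. By Cauchy's inequalities they also hold for any fixed number of derivatives on $[-2/3,2/3]$.

Let $\iota=(1/q+1/q')/2$ and $\Lambda=ss'/(rr')=1+\beta\iota+O(d^{-2})$. Then $\rho=t/\Lambda+\beta/(ss')$. Since $\kappa^{(1)}=\phi$, Taylor's formula gives

$$ss'\kappa(\rho)=rr'\Lambda\,\kappa(t/\Lambda)+\beta\,\phi(t/\Lambda)+\frac{\beta^2}{2ss'}\kappa^{(2)}(t/\Lambda)+O(d^{-2}).$$

Similarly, with $\Lambda_1=(pp'rr')^{-1}=1+(\beta+\gamma)\iota+O(d^{-2})$,

$$\phi(zpp')=\phi(t/\Lambda_1)+\beta pp'\phi^{(1)}(t/\Lambda_1)+O(d^{-2}).$$

Now expand in $\Lambda-1$ and $\Lambda_1-1$. The even and odd parts in $t$ of $K^\circ=K-\sigma_b^2-Lz$ are

$$\begin{aligned}K^\circ_{\rm even}&=A\,rr'\kappa(t)-\frac F2\Big(\frac r{r'}+\frac{r'}r\Big)\big(t\phi(t)-\kappa(t)\big)+O(d^{-1}),\\ K^\circ_{\rm odd}&=C\phi(t)-D\,\iota\,t\phi^{(1)}(t)+O(d^{-2}).\end{aligned}\tag{9}$$

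**Step 2 (averaging over signs).** Let $H=gh'\sum_S\chi_S\chi_S'$. Let $\psi(t)$ have $k+4$ derivatives that are $O(1)$ on $\mathbb R$; it may depend on $q,q'$. For a uniform sign $\eta$ and $Y$ uniform on $[-1,1]$,

$$\mathbb E[\eta\,\psi(a+\eta b)]=b\,\mathbb E\,\psi^{(1)}(a+Yb).$$

Applying this to each coordinate in $S$ gives

$$\mathbb E_*[\psi(t)\chi_S\chi_S']=N\lambda_S\lambda_S'\,\mathbb E_*\psi^{(k)}(t_S),\qquad\lambda_S=(u^S)^2/e_k,$$

where $t_S$ is $t$ with the signs in $S$ replaced by independent copies of $Y$. We have $\sum_S\lambda_S=1$, so permutation invariance gives $\langle\lambda_Sg\rangle=\langle g\rangle/N$ for every radial $g$. Applying this to $|g|$ and $|h|$ yields

$$\Big|\iint\psi H\Big|\lesssim1.\tag{10}$$

Suppose now that $\psi$ does not depend on $q,q'$. The variable $t_S$ is symmetric with fourth moment $O(d^{-2})$, so

$$\mathbb E_*\psi^{(k)}(t_S)=\psi^{(k)}(0)+\tfrac12\psi^{(k+2)}(0)\sum_{i\notin S}u_i^2u_i'^2+O(d^{-2}).$$

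For $i\notin S$, permutation invariance also gives

$$\langle\lambda_Sgu_i^2\rangle=\frac{\big\langle\lambda_Sg\,(1-\sum_{j\in S}u_j^2)\big\rangle}{d-k}=\frac{\langle g\rangle+O(1/d)}{Nd}.$$

Summing over $i$ and $S$, we obtain

$$\iint\psi H=[\psi]_k\langle g\rangle\langle h\rangle+O(d^{-2}),\qquad[\psi]_k=\psi^{(k)}(0)+\frac{\psi^{(k+2)}(0)}{2d}.\tag{11}$$

**Step 3 (the mean).** We have $m_k(g,h)=\iint KH$. By the symmetries of $\mu$, the term $\sigma_b^2+Lz$ contributes exactly $L\mathbf 1_{k=1}\langle rg\rangle\langle rh\rangle$.

Multiply $K^\circ$ by a fixed smooth even cutoff in $t$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-2/3,2/3]$. By (6), this changes the integral by $O(d^{k+1}e^{-cd})$. Since $H(-x,x')=(-1)^kH(x,x')$, only the part of (9) with the parity of $k$ contributes.

Apply (11) to its explicit terms, absorbing the rescaled radial factors into $g$ and $h$. Apply (10) to its rescaled remainder. This proves (3) and (4), with

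$$(a_k,b_k)=\big([\phi]_k,[t\phi^{(1)}]_k\big)\ \text{ for odd }k,\qquad(a_k,b_k)=\big([\kappa]_k,[t\kappa^{(1)}-\kappa]_k\big)\ \text{ for even }k.$$

The ratios $b_k/a_k$ follow from $(t\psi^{(1)})^{(k)}(0)=k\psi^{(k)}(0)$.

**Step 4 (the variance).** Given $f$, the observations are i.i.d., and for any kernel $H$ the statistic $U[H]$ has mean $\langle f\,Hf\rangle$. By Hoeffding's decomposition, its conditional variance is at most a constant times

$$n^{-1}\mathbb E\big[y^2\{(Hf)(x)^2+(H^*f)(x)^2\}\mid f\big]+n^{-2}\mathbb E\big[y^2y'^2H(x,x')^2\mid f\big].$$

Given the inputs, $y$, $y'$, $(Hf)(x)$ and $(H^*f)(x)$ are jointly Gaussian and centered, and $\operatorname{Var}y\lesssim d$. Such variables satisfy $\mathbb E[X^2Y^2]\le3\,\mathbb EX^2\,\mathbb EY^2$. Therefore

$$\mathbb E\big(U[H]-\langle f\,Hf\rangle\big)^2\lesssim\frac dn\,\mathbb E\big(\|Hf\|^2+\|H^*f\|^2\big)+\frac{d^2}{n^2}\|H\|_{\rm HS}^2.\tag{12}$$

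For the present $H$, consider the Gaussian pairs $(\langle fg\chi_S\rangle,\langle fh\chi_S\rangle)$. Pairs with different sets are independent, because flipping a coordinate that lies in only one set, in both arguments, preserves $K$ and reverses each cross-covariance. By permutation invariance, the two variances in each pair are $m_k(g,g)/N$ and $m_k(h,h)/N$. It follows that

$$\operatorname{Var}\langle f\,Hf\rangle\le\frac{2m_k(g,g)m_k(h,h)}N,\quad \mathbb E\|Hf\|^2\lesssim m_k(h,h),\quad \mathbb E\|H^*f\|^2\lesssim m_k(g,g).$$

The functions $g\chi_S$ are orthogonal, so $\|H\|_{\rm HS}^2\lesssim N$. Together with (12), these bounds give (5). ∎

### A.3 Proof of Proposition 4.2

We have $\langle\xi\rangle=0$, $\|\xi\|=1$, $\langle\omega\rangle\le2$ and $\omega\lesssim\sqrt d$. The operator $H_0$ has norm at most 3 and rank $O(d^2)$, so $\|H_0\|_{\rm HS}\lesssim d$.

A tilde denotes multiplication of a function by $\sqrt\omega$, or of a kernel by $\sqrt{\omega\omega'}$. With $M=G-H_0=(1-\Pi)G(1-\Pi)$, we have $\mathbb E[W\mid f]=\langle\tilde f\,M\tilde f\rangle$.

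**Step 1 (low and high degrees).** Write $f=f_{\rm lo}+f_{\rm hi}$ with independent Gaussian summands, where $f_{\rm hi}$ has kernel

$$K_{\rm hi}=A\,ss'\kappa_{\ge4}(\rho)+B\,\phi_{\ge3}(zpp').$$

The remaining kernel is $\sigma_b^2+Lz+Ass'+Az^2/(2ss')+Bzpp'$. Hence $f_{\rm lo}=P_1+P_2/s+P_3p$ for random polynomials $P_j$ of degree at most 2, and each summand has pointwise variance $O(d)$. Both $1/s$ and $p$ equal $(1+O(1/d))/r$. Using this and (6),

$$\mathbb E\|(1-\Pi)\tilde f_{\rm lo}\|^2\lesssim1/d,\qquad\|\tilde K_{\rm hi}\|_{\rm HS}\lesssim1/d.\tag{13}$$

**Step 2 (the variance).** The Hilbert–Schmidt norm of a covariance operator is at most its trace. Since $\|G\|_{\rm op}\le1$, (13) gives

$$\operatorname{Var}\langle\tilde f\,M\tilde f\rangle\le2\|(1-\Pi)\tilde K(1-\Pi)\|_{\rm HS}^2\lesssim d^{-2}.$$

The average $n^{-1}\sum\xi(x_i)y_i^2$ has expected conditional variance $O(d^2/n)$.

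For $H=\tilde H_0$ we have $\|H\|_{\rm HS}^2\lesssim d^3$ and

$$Hf=\xi f_{\rm lo}+\sqrt\omega\,\big(H_0\tilde f_{\rm hi}-M\tilde f_{\rm lo}\big).$$

Here $\mathbb E\|\xi f_{\rm lo}\|^2\lesssim d$. By (13), $\mathbb E\|M\tilde f_{\rm lo}\|^2\lesssim1/d$ and $\mathbb E\|H_0\tilde f_{\rm hi}\|^2=\operatorname{tr}(H_0^2\tilde K_{\rm hi})\lesssim1$. Thus $\mathbb E\|Hf\|^2\lesssim d$. By (12) and $d^3\le n\le d^4$,

$$\operatorname{Var}W\lesssim d^{-2}+d^2/n+d^5/n^2\lesssim d^2/n.$$

**Step 3 (the mean).** By (13),

$$\mathbb EW=\langle\xi K_{\rm hi}(x,x)\rangle-\iint HK_{\rm hi}+O(1/d).$$

By (7),

$$K_{\rm hi}(x,x)=\text{const}+\frac{\pi-3}2Aq-\frac\Gamma r+O(1/d).$$

For the double integral, repeat Step 1 of Appendix A.2 with the tails of the series. On $|t|\le1/2$, with $\bar t=|t|+1/d$, this gives

$$K_{\rm hi}=A\,rr'\kappa_{\ge4}(t)+\frac C6t^3+R,\qquad|R|\lesssim\bar t^{\,4}+\bar t^{\,2}/d.$$

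Elsewhere $|R|\lesssim d$. By (6), $\|\tilde R\|_{\rm HS}\lesssim d^{-2}$, so $|\iint HR|\le\|H_0\|_{\rm HS}\|\tilde R\|_{\rm HS}\lesssim1/d$. Therefore

$$\mathbb EW=A\ell_1+C\ell_2-\Gamma\langle\xi/r\rangle+O(1/d),$$

where

$$\ell_1=\frac{\pi-3}2\,d\delta_1-\iint H\,rr'\kappa_{\ge4}(t),\qquad\ell_2=-\frac16\iint Ht^3.$$

The same Cauchy–Schwarz argument shows that these two integrals are $O(1)$ and $O(d^{-1/2})$. Since $d^{-2}\le d^2/n$, the proposition follows. ∎

### A.4 Proof of Theorem 3.1: upper bound

Here *error* means root mean squared error, uniformly over $\Theta$.

**Step 0 (reductions).** At $n=d^5$ we already have $\Delta\asymp d^{-1/2}$, so by discarding data we may assume $n\le d^5$. We may also assume $\Delta\le1$, since $\Theta$ is bounded. Then $J_1,J_2\ge1$. As $\delta_1\le1/8$, this forces $n\ge d^3$.

We have $\beta=F/A$, $B=C-F$ and $\gamma=(D-C\beta)/B=\Gamma^2/(2B^2)$. So the parameters in (2) are smooth functions of $(L,A,F,C,D)$, and also of $(L,A,F,C,\Gamma)$. They are therefore Lipschitz on the compact image of $\Theta$. Projecting an estimate onto that image at most doubles its error. It suffices to estimate one of these two vectors with error $O(\Delta)$.

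**Step 1 ($L$, $C$ and $A$).** By Proposition 4.1,

$$\begin{aligned}\operatorname{sd}U_1(1,1)&\lesssim d^{1/2}+d^{3/2}/n,\\ \operatorname{sd}U_k(1,1)&\lesssim d^{-3/2}+d^{k/2+1}/n&&(k=3,5),\\ \operatorname{sd}U_k(1,1)&\lesssim d^{-1}+d^{k/2+1}/n&&(k=4,6).\end{aligned}\tag{14}$$

By (3), (4) and $n\ge d^3$, the estimators

$$\hat L=\frac{U_1(1,1)}{\langle r\rangle^2},\qquad\hat C=\frac{U_3(1,1)}{a_3},\qquad\hat A=\frac{U_4(1,1)}{a_4\langle r\rangle^2}$$

have error $O(d^{-1/2})$.

In the remaining steps, whenever the mean of a statistic is a known multiple of the target up to a remainder, we divide by that multiple.

**Step 2 (the case $n^2/d^9\ge n\delta_1^2/d^3$).** Here $d^{9/2}/n\lesssim\Delta$.

The statistic $U_3(1,1)/a_3-U_5(1,1)/a_5$ has mean

$$D\langle1/q\rangle(b_5/a_5-b_3/a_3)+O(d^{-2}).$$

The multiple is $\asymp1/d$. By (14), we estimate $D$ with error $O(d^{-1/2}+d^{9/2}/n)$.

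The statistic $U_4(1,1)/a_4-U_6(1,1)/a_6$ has mean

$$F\langle r\rangle\langle1/r\rangle(b_6/a_6-b_4/a_4)+O(1/d).$$

The multiple is $\asymp1$, and we estimate $F$ with error $O(1/d+d^4/n)$. This settles the case.

From now on assume $n^2/d^9<n\delta_1^2/d^3$. Then

$$\Delta_1:=\frac{\sqrt{d^3/n}}{\delta_1}\lesssim\Delta,\qquad\delta_1^2\ge\frac{d^3}{2n}.\tag{15}$$

**Step 3 ($F$).** Let $g_1$ be the normalized residual of $1/r$ after projection onto $r$. Then $\langle rg_1\rangle=0$, and $\langle g_1/r\rangle\asymp\delta_1/\sqrt d$ by Lemma A.1.

By (4), $m_2(1,g_1)$ equals $F$ times a known number of size $\asymp\delta_1$, plus $O(1/d)$. Also $m_2(g_1,g_1)\lesssim1/d$, so (5) gives $\operatorname{Var}U_2(1,g_1)\lesssim d^{-2}+d^2/n$. The resulting estimator $\hat F$ has error

$$\lesssim\frac{1/d+d/\sqrt n}{\delta_1}=\Delta_1\Big(\sqrt{n/d^5}+d^{-1/2}\Big).\tag{16}$$

This is $O(\Delta)$. It remains to estimate $D$ or $\Gamma$, and there are three cases.

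**Step 4 ($n\ge d^4$).** By (3) and (8), $m_3(1,\xi)$ equals $D$ times a known number of size $\asymp\delta_1/d$, plus $O(d^{-2})$. Also $m_3(\xi,\xi)\lesssim d^{-2}$, so $\operatorname{Var}U_3(1,\xi)\lesssim d/n$. Since $d^{-2}\le\sqrt{d/n}$, we estimate $D$ with error $O(\Delta_1)$.

**Step 5 ($n<d^4$ and $n\delta_2^2/d^3\ge n^2/d^7$).** Let $g_2$ be the normalized residual of $1$ after projection onto $r$. Let $g_3$ be that of $1/q$ after projection onto the span of $1$ and $r$. By Lemma A.1, $\langle g_2\rangle\asymp\delta_1$ and $\langle g_3/q\rangle\asymp\delta_2/d$. By (3),

$$m_1(g_2,g_3)=-\tfrac12Db_1\langle g_2\rangle\langle g_3/q\rangle+O(d^{-2}).$$

By (3), (15) and $n<d^4$,

$$m_1(g_2,g_2)+d^2/n\lesssim\delta_1^2,\qquad m_1(g_3,g_3)\lesssim d^{-2}\le d^2/n.$$

Hence $\operatorname{sd}U_1(g_2,g_3)\lesssim\delta_1\sqrt{d/n}$. By (15), this bound also dominates the bias $O(d^{-2})$. We estimate $D$ with error $\lesssim\sqrt{d^3/n}/\delta_2\lesssim J_2^{-1/2}$.

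**Step 6 ($n<d^4$ and $n\delta_2^2/d^3<n^2/d^7$).** Here $d^{7/2}/n\lesssim\Delta$, and by (16) the error of $\hat F$ is $O(\Delta/\sqrt d)$. Refine the estimator of $A$ to

$$\check A=\frac{U_4(1,1)+\hat Fb_4\langle r\rangle\langle1/r\rangle}{a_4\langle r\rangle^2}.$$

By (4) and (14), its error is $\lesssim d^{-1}(\Delta/\sqrt d+1/d+d^3/n)\lesssim d^{-3/2}\Delta$.

Proposition 4.2 applies, by (15). By that proposition and (8), the estimator $\hat\Gamma=(\check A\ell_1+\hat C\ell_2-W)/\langle\xi/r\rangle$ has error

$$\lesssim\frac{\sqrt d}{\delta_1}\Big(d\delta_1\cdot d^{-3/2}\Delta+\frac1d+\frac d{\sqrt n}\Big)\lesssim\Delta+\Delta_1\lesssim\Delta,$$

where we used $1/d\le d/\sqrt n$. ∎

### A.5 Proof of Theorem 3.1: lower bound

**Step 0 (paths and information).** Let $\Sigma$ be the covariance matrix of $(y_i)$ given the inputs, and put $\|M\|_\Sigma=\|\Sigma^{-1/2}M\Sigma^{-1/2}\|_{\rm F}$. We use smooth paths of bounded speed in the coordinates $(\beta,\gamma,L,A,B,\sigma_b^2,\sigma_\epsilon^2)$. They start at a fixed interior point of $\Theta$, run for a small fixed time, and keep $\beta$ constant. A dot denotes the derivative along the path. Coordinates that are not mentioned stay fixed.

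Given the inputs, the Fisher information along a path is $\frac12\|\dot\Sigma\|_\Sigma^2$. Applying Cauchy–Schwarz to the score bounds the conditional total variation distance between two points of the path by $\int\|\dot\Sigma\|_\Sigma$.

Suppose an event $\mathcal E$, determined by the inputs, has probability at least $3/4$, and that

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\dot\Sigma\|_\Sigma^2\big]\lesssim1+J\tag{17}$$

along the path. For small fixed $c$, the laws of the data at times $0$ and $c(1+J)^{-1/2}$ are then within total variation $1/2$. If $\vartheta$ moves monotonically with speed $\gtrsim1$, the two-point method gives $\mathcal R(\vartheta)\gtrsim(1+J)^{-1/2}$.

We call $\mathbb E[\mathbf 1_{\mathcal E}\|M\|_\Sigma^2]$ the *cost* of a summand $M$ of $\dot\Sigma$.

**Step 1 (the term $d^{-1/2}$).** If $\Phi\Phi^\top\lesssim\Sigma$ and $\Psi\Psi^\top\lesssim\Sigma$ in the semidefinite order, then $\Sigma^{-1/2}\Phi\Psi^\top\Sigma^{-1/2}$ has bounded operator norm. Hence

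$$\|\Phi\Psi^\top\|_\Sigma^2\lesssim\operatorname{rank}\Phi.\tag{18}$$

From now on let $\Phi$ have rows $(\sqrt\beta,x_i^\top)$, so that $\Phi\Phi^\top=(z_{ij})$ and $L\Phi\Phi^\top\preceq\Sigma$. Along the path $\dot L=1$, (18) gives $\|\dot\Sigma\|_\Sigma^2\lesssim d$. By (2), the risks of $w$, $\sigma_v^2$ and $\alpha$ are $\gtrsim d^{-1/2}$. This holds for every $n$ and every law of the inputs.

For $n>d^5$ this proves the lower bound, so assume $n\le d^5$.

**Step 2 (effective noise).** Let $\mathcal E=\{\sum_{i\ne j}\rho_{ij}^{24}\le2^{-24}\}$. This event is the same at all points of a path, because $\beta$ is fixed. By (6) and Markov's inequality, $\mathbb P(\mathcal E^c)\lesssim n^2d^{-12}\le d^{-2}$.

On $\mathcal E$ we have $|\rho_{ij}|\le1/2$ for $i\ne j$, and $(\rho_{ij}^{12})\succeq\frac12\mathbf I$. Hence

$$\Sigma\succeq A\kappa_{12}\,(s_is_j\rho_{ij}^{12})\gtrsim d\,\mathbf I.$$

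Consequently, on $\mathcal E$, for any $M$, any diagonal $E$ and any $0\preceq T\lesssim\Sigma$,

$$\|M\|_\Sigma^2\lesssim d^{-2}\|M\|_{\rm F}^2,\tag{19}$$

$$\|ET+TE\|_\Sigma^2\lesssim d^{-1}\sum_iE_{ii}^2T_{ii}.\tag{20}$$

For (20), write $\Sigma^{-1/2}ET\Sigma^{-1/2}=\Sigma^{-1/2}(ET^{1/2})(T^{1/2}\Sigma^{-1/2})$ and bound the outer factors in operator norm.

For odd $m$ let $T_m=((z_{ij}p_ip_j)^m)$. Its diagonal entries are at most 1, and $B\phi_mT_m\preceq\Sigma$. We will use $\partial p/\partial\gamma=-p^3/2$.

**Step 3 (the path giving $J_1$).** Take $\dot\gamma=1$ and $\dot B=3B/\bar q$, with $\dot\sigma_\epsilon^2$ chosen below. With $E=\operatorname{diag}(1/\bar q-p_i^2)$,

$$\dot\Sigma=B\sum_{m\text{ odd}}\phi_m\Big[\frac{3-m}{\bar q}T_m+\frac m2(ET_m+T_mE)\Big]+\dot\sigma_\epsilon^2\,\mathbf I.$$

Since $E_{ii}=(q_i-\bar q+\beta+\gamma)p_i^2/\bar q$, we have $\mathbb EE_{ii}^2\lesssim\delta_1^2/d^2+d^{-4}$. We split $\dot\Sigma$ into three parts.

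*Terms $m=1,3$.* The multiple of $T_3$ vanishes. The multiple of $T_1$ costs $O(1/d)$, by (18). By (20), the terms containing $E$ cost $O(n\delta_1^2/d^3+n/d^5)$.

*Terms $m\ge5$, off the diagonal.* On $\mathcal E$ the entries of their sum are $O(|\rho_{ij}|^5/d)$. By (19) and (6), they cost $O(d^{-2}\cdot n^2\cdot d^{-7})=O(n^2/d^9)$.

*Terms $m\ge5$, on the diagonal.* By (7) the entries are $\psi(q_i)$, where

$$\psi(q)=\frac{3B}{\bar q}\,\Xi_5(\sqrt\gamma\,p)+\frac B2\,\Xi_5^{(1)}(\sqrt\gamma\,p)\Big(\frac p{\sqrt\gamma}-\sqrt\gamma\,p^3\Big).$$

On $[c_0d,d/4]$ we have $|\psi|\lesssim d^{-1/2}$ and $|\psi^{(1)}|\lesssim d^{-3/2}$. Choose $\dot\sigma_\epsilon^2=-\psi(\bar q)$. The remaining diagonal entries are $O(d^{-3/2}|q_i-\bar q|)$. By (19), they cost $O(n\delta_1^2/d^3)$.

Thus (17) holds with $J=J_1$.

**Step 4 (the path giving $J_2$).** By Lemma A.1,

$$q^{-1/2}=d^{-1/2}c_1+d^{-3/2}c_2\,q+R_1(q),\qquad\|R_1\|\lesssim\delta_2/\sqrt d,$$

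with bounded $c_1,c_2$ depending only on $\mu$. Take $\dot\gamma=1$. Define $\dot A=O(d^{-3/2})$ and $\dot\sigma_\epsilon^2=O(d^{-1/2})$ by requiring that, for all $q$,

$$\frac{\pi-3}2\dot A\,(q+\beta)+\dot\sigma_\epsilon^2=\frac B{\sqrt{2\gamma}}\big(d^{-1/2}c_1+d^{-3/2}c_2\,q\big).\tag{21}$$

We split $\dot\Sigma$ into four parts.

*Degrees 0 and 2 of $\kappa$.* This part is $\dot A$ times a positive semidefinite matrix that is $\lesssim\Sigma$ and has rank $O(d^2)$. By (18), it costs $O(1/d)$.

*Degree 1 of $\phi$.* With $P=\operatorname{diag}(p_i)$, this part is

$$-\tfrac B2\big(P^3\Phi\Phi^\top P+P\Phi\Phi^\top P^3\big).$$

Lemma A.1, with $v=(\beta+\gamma)/d$ and exponents $0,-1/2,-3/2$, gives

$$p^3=d^{-3/2}c_3+d^{-1}c_4\,p+p\,R_2(q),\qquad\|R_2\|\lesssim\delta_2/d,$$

with bounded $c_3,c_4$. Both $\Phi\Phi^\top$ and $T_1=P\Phi\Phi^\top P$ are $\lesssim\Sigma$. By (18), the first two terms cost $O(1/d)$. By (20) with $T=T_1$, the third costs $O(n\delta_2^2/d^3)$.

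*Higher degrees, off the diagonal.* On $\mathcal E$ the entries are $O(d^{-1/2}\rho_{ij}^4+d^{-1}|\rho_{ij}|^3)$. By (19) and (6), they cost $O(n^2/d^7)$.

*Higher degrees and noise, on the diagonal.* By (7), the smooth component contributes $-B/\sqrt{2\gamma q_i}+O(1/d)$. The angular component and the noise contribute the left side of (21). Their sum is $-BR_1(q_i)/\sqrt{2\gamma}+O(1/d)$. By (19), it costs $O(n\delta_2^2/d^3+n/d^4)$.

Since $n/d^4\le1+n^2/d^7$, (17) holds with $J=J_2$.

**Step 5 (conclusion).** On both paths $\dot\gamma=1$, and the other coordinates move with speed $O(d^{-1/2})$. By (2), each of $w,\sigma_v^2,\sigma_u^2,\sigma_a^2$ moves monotonically with speed $\asymp1$. Each of their risks is therefore

$$\gtrsim\max_{j=1,2}(1+J_j)^{-1/2}\asymp\min\{1,J_1^{-1/2}+J_2^{-1/2}\}.$$

Together with Step 1, this completes the proof. ∎

### A.6 Proofs of Corollary 3.2 and Proposition 3.3

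**The uniform law.** Under this law, Hoeffding's inequality gives $\mathbb P(\tau<1/24)\le e^{-cd}$, and $\operatorname{Var}\tau=1/(180d)$. Conditioning on $\tau\ge1/24$ gives an admissible design with $\delta_1^2\asymp1/d$.

For $n\le d^5$, the two experiments are within total variation $d^5e^{-cd}$. Since $\Theta$ is bounded, their minimax risks differ by an exponentially small amount. For larger $n$, the upper bounds follow by discarding data, and the lower bound $d^{-1/2}$ follows from Step 1 of Appendix A.5. So it suffices to treat admissible designs.

**Proof of Corollary 3.2.** We have $J_1\to\infty$ exactly when $n(\delta_1^2+d^{-3/2})/d^3\to\infty$. Likewise $J_2\to\infty$ exactly when $n(\delta_2^2+d^{-1/2})/d^3\to\infty$. So $n/n_*\to\infty$ implies $\Delta\to0$.

Otherwise $n\lesssim n_*\le2d^{9/2}$ along a subsequence. There $n\le d^5$ eventually and $\min(J_1,J_2)$ is bounded, so all four risks stay away from zero.

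For the table it is enough to take $n\le d^5$.

- With one shell, $J_1=n^2/d^9\le J_2$.
- For the conditioned cube, $J_1\asymp n/d^4$. For $n\ge d^3$ we have $J_2\gtrsim J_1$, and for smaller $n$ the risk is $\asymp1$.
- With two shells, $J_2=n^2/d^7$ and $J_1^{-1/2}\lesssim\sqrt{d^3/n}\le d^{-1/2}+d^{7/2}/n$.
- With three or more shells, $\delta_1\asymp\delta_2\asymp1$. Then $J_1\asymp J_2\asymp n/d^3$ for $n\le d^4$, and $\Delta\asymp d^{-1/2}$ for larger $n$. ∎

**Proof of Proposition 3.3.** For the upper bound, (3) and (14) hold for all $n\ge2$. They show that $\hat L$ has error $O(d^{-1/2}+\sqrt d/n)$.

Let $\hat v$ be the unbiased sample variance of the values $y_i/r_i$. Given $f$, its mean is $\operatorname{Var}_\mu(f/r)+O(1/d)$. Its expected conditional variance is $O(1/n)$, since $\mathbb E(y/r)^4\lesssim1$.

The kernel $\bar K=K/(rr')$ of $f/r$ satisfies

$$\bar K(x,x')=A+O(|t|+1/d),\qquad \bar K(x,x)=L+\pi A/2+O(1/d).$$

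Hence $\operatorname{Var}_\mu(f/r)$ has mean $L+(\pi/2-1)A+O(d^{-1/2})$, and its variance is at most $2\|\bar K-A\|_{\rm HS}^2\lesssim1/d$.

Since $n^{-1/2}\le d^{-1/2}+\sqrt d/n$, the pair $(\hat L,\hat v)$ gives an estimator of $(L,A)$ at the claimed rate. By (2) and projection onto the image of $\Theta$, it also gives one of $\alpha$.

For the lower bound, Step 1 of Appendix A.5 gives $d^{-1/2}$, which suffices when $n>d$. For $n\le d$, take $\dot A=1$ and $\dot L=1-\pi/2$. The slope is a smooth function of $L/A$ with positive derivative, so it moves monotonically with speed $\asymp1$. Moreover,

$$\dot K=ss'+ss'\big[\kappa(\rho)-1-(\pi/2-1)\rho\big].$$

The first term has rank one and costs $O(1)$, by (18). The second vanishes on the diagonal and is $O(d|\rho|)$ elsewhere, so it costs $O(n^2/d)$, by (19) and (6). Thus (17) holds with $J=n^2/d$, and $\mathcal R(\alpha)\gtrsim\min\{1,\sqrt d/n\}$. ∎
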